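# PARETO OPTIMIZATION IN BANACH SPACES WITHOUT CONVEXITY: AN EXACT CONDITION FOR LINEAR SYSTEMS AND AN INDEPENDENCE THEOREM

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Cesari and Suryanarayana [3], [4] proved the existence of Pareto optima for control problems with costs in a reflexive Banach space. Besides compactness and a lower bound, they require the angle property of the ordering cone and the convexity property (Q). Olech [16] had treated costs in Euclidean spaces, and Avgerinos and Papageorgiou [1] later considered evolution equations.

For finitely many criteria and problems linear in the state, Lyapunov's theorem makes convexity unnecessary (Neustadt [15]). Every admissible control can then be improved to a Pareto optimal one. This *domination property* is the form of existence needed in Economics when nobody may be left worse off than in the status quo. We ask how much of it survives in a Banach space.

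Lyapunov's theorem fails in every infinite dimensional Banach space. The known substitutes give an approximate conclusion (Uhl), restrict the vector measure (Knowles), or replace the Lebesgue interval by a saturated measure space; see [5, Chapter IX] and Khan and Sagara [13]. We keep the interval and the exact conclusion. For problems linear in a finite dimensional state, with compact control set and integrably bounded data, we prove the following.

- A closed convex pointed cone gives the domination property in all such problems if and only if no infinite dimensional closed subspace meets it in exactly a half-line (Theorem 1). This rests on a characterization of the closed convex targets for which Lyapunov's theorem remains exactly true (Theorem 2).
- A nonzero separable space has such a cone, nonzero and with the angle property, if and only if it is isomorphic to a polyhedral space (Theorem 3). Thus $c_0$ has one, and no infinite dimensional reflexive space does.
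- For countably many criteria in the usual order, there is one computable problem, with two control values, whose domination property is independent of the axioms ZFC of set theory, provided these are consistent (Theorem 4 and its Corollary).

The results are stated in §§2–3 and proved in §§4–7.

**2. The main statement.** Let $Z$ be a real Banach space and $\Lambda\subset Z$ a closed convex cone with $\Lambda\cap(-\Lambda)=\{0\}$. We write $z\le z'$ if $z'-z\in\Lambda$. The cone has the *angle property* if some $a\in Z^*$ satisfies $az\ge\|z\|$ on $\Lambda$.

Let $U$ be a compact metric space. An *integrand* is a jointly measurable function $\gamma(t,u)$ on $[0,1]\times U$, with separable range in a Banach space, whose norm is bounded by an integrable function of $t$. A *control* is a measurable map $u:[0,1]\to U$. A *relaxed control* is a measurable family $\nu=(\nu_t)$ of probability measures on $U$. We put
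$$\langle\gamma,u\rangle=\int_0^1\gamma(t,u(t))\,dt,\qquad \langle\gamma,\nu\rangle=\int_0^1\!\!\int_U\gamma(t,u)\,d\nu_t(u)\,dt .$$

Let $f$ and $g$ be integrands with values in $E^n$ and $Z$, weakly continuous in $u$. Let $A(t):E^n\to E^n$ and $D(t):E^n\to Z$ be linear maps, Bochner integrable in $t$. Let $B_0\subset E^n$ be compact and $B_1\subset E^n$ closed. A pair $(x,u)$, with $x$ absolutely continuous and $u$ a control, is *admissible* if
$$x'=A(t)x+f(t,u(t))\ \text{ a.e.},\qquad x(0)\in B_0,\quad x(1)\in B_1 .$$
Its cost is
$$I[x,u]=\int_0^1\big(D(t)x(t)+g(t,u(t))\big)\,dt .$$
We call these data a *linear problem*. No convexity is assumed.

An admissible pair is *Pareto optimal* if no admissible pair has a cost which is $\le$ its cost and different from it. The problem has the *domination property* if for every admissible $(x_0,u_0)$ there is a Pareto optimal $(x,u)$ with $I[x,u]\le I[x_0,u_0]$.

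The simplest linear problems have a trivial state and
$$U=\{-1,1\},\qquad I[u]=\int_0^1u(t)q(t)\,dt,\qquad q\in L_1([0,1],Z).\tag{1}$$

THEOREM 1. *The following statements are equivalent.*

(a) *Every linear problem with costs in $(Z,\Lambda)$ has the domination property.*

(b) *Every problem of the form* (1) *has the domination property.*

(c) *No infinite dimensional closed linear subspace of $Z$ meets $\Lambda$ in exactly a half-line.*

The difficulty lies in the comparison with $(x_0,u_0)$. If admissible pairs exist, some Pareto optimum is obtained for any cone by applying Neustadt's theorem to $aI$, with $a$ as in §5.

We call a point $c$ of a closed convex set $C\subset Z$ a *contact point* if some infinite dimensional closed affine subspace meets $C$ at $c$ only.

THEOREM 2. *For a closed convex set $C\subset Z$ the following statements are equivalent.*

(a) *For every compact metric $U$, every $Z$-valued integrand $\gamma$, and every relaxed control $\nu$ with $\langle\gamma,\nu\rangle\in C$, there is a control $u$ with $\langle\gamma,u\rangle\in C$.*

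(b) *$C$ has no contact point.*

For finite dimensional $Z$ and a single point $C$, this is the classical form of Lyapunov's theorem for relaxed controls.

If $C$ contains a neighborhood of $c$ in a closed affine subspace of finite codimension, then $c$ is not a contact point. Hence the closed balls of $c_0$ satisfy Theorem 2(b). For the same reason the cone $\{z: z_1\ge|z_j|\text{ for all }j\}$ satisfies Theorem 1(c), both in $c_0$ and in $\ell_2$. It has the angle property in $c_0$ but not in $\ell_2$.

The next theorem explains this difference. A space is *polyhedral* if the unit ball of each finite dimensional subspace is a polytope.

THEOREM 3. *A separable Banach space $Z\ne\{0\}$ contains a cone $\Lambda\neq\{0\}$ which has the angle property and satisfies the conditions of Theorem 1 if and only if $Z$ is isomorphic to a polyhedral space. In any infinite dimensional Banach space containing no copy of $c_0$, these conditions fail for every cone $\Lambda\ne\{0\}$ with the angle property.*

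**3. A special case.** Let $p=(p_1,p_2,\dots)$ be a sequence of step functions on $[0,1]$ with rational values and rational jump points. We call it *computable* if an algorithm lists these data. For controls $u,v:[0,1]\to\{-1,1\}$ write
$$v\preceq u\quad\text{if}\quad\int_0^1p_jv\,dt\le\int_0^1p_ju\,dt\quad\text{for all }j .$$
Thus a yes-or-no decision is made at each time and is judged by countably many agents. Let $G(p)$ be the set of controls $u$ for which there is a Pareto optimal $v\preceq u$. Controls equal a.e. are identified, and they carry the $L_1$ topology.

This is a problem of the form (1) whenever $\Lambda$ contains a bounded sequence $(z_j)$ such that, for $(t_j)\in\ell_1$, the relation $\sum t_jz_j\in\Lambda$ forces all $t_j\ge0$. Indeed, take
$$q=\sum_j c_jp_jz_j,\qquad c_j=2^{-j}(1+\|p_j\|_\infty)^{-1}.\tag{2}$$
Disjoint positive unit vectors serve as $z_j$ in any infinite dimensional Banach lattice. Another example is the Hilbert space $\mathbb R\times\ell_2$, with
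$$\Lambda=\{(r,x):\ \|x\|\le r,\ x_j\ge0\text{ for all }j\}$$
and $z_j=(1,\delta_j)$, where $\delta_j$ are the unit vectors. Here the space is reflexive, the cone has the angle property, and $\pm q(t)\ge-\sum2^{-j}z_j$, as required in [3].

For finitely many criteria, $G(p)$ contains every control. In general, its definition shows that $G(p)$ is a $\Sigma^1_2$ set, that is, a projection of a coanalytic set.

THEOREM 4. *Let $S\subset\mathbb N^{\mathbb N}$ be a $\Sigma^1_2$ set. There are a sequence $p$ and a continuous map $\alpha\mapsto u_\alpha$ from $\mathbb N^{\mathbb N}$ to the controls such that*

(i) *$u_\alpha\in G(p)$ if and only if $\alpha\in S$;*

(ii) *$G(p)$ contains every control if and only if $S=\mathbb N^{\mathbb N}$.*

*If $S$ is effectively (lightface) $\Sigma^1_2$, then $p$ can be taken computable.*

In particular $G(p)$ can be a complete $\Sigma^1_2$ set. For such a problem, no Borel, analytic or coanalytic condition on a control decides whether it can be improved to an optimum.

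The constructible elements of $\mathbb N^{\mathbb N}$ form an effectively $\Sigma^1_2$ set (Gödel). This set is all of $\mathbb N^{\mathbb N}$ in the constructible universe, and is a proper subset after a Cohen real is added [12, Chapters 13, 14, 25]. Theorem 4 therefore gives the following.

COROLLARY. *There is a computable sequence $p$ for which ZFC proves that the domination property holds if and only if every real number is constructible. If ZFC is consistent, the domination property of this problem can be neither proved nor refuted in ZFC.*

The two models just mentioned have the same arithmetic, so this independence is of the same kind as that of the continuum hypothesis. The use of Gödel's $\Sigma^1_2$ definition to obtain concrete independent statements is classical; see Hanson [11] for an account and for examples concerning measurability. Our contribution is its realization by a linear control problem. We do not assert independence for every cone which violates Theorem 1(c).

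**4. A lemma on convex sets.** We shall twice use the following remark.

(R) *If $X$ is a dense linear subspace of a Banach space $Y$, and $H\subset Y$ is a closed subspace of finite codimension, then $X\cap H$ is dense in $H$.*

Indeed, $X$ maps onto $Y/H$, so $H$ has a complement inside $X$. The projection onto $H$ along this complement maps $X$ into $X\cap H$.

LEMMA 1. *Let $C\subset Z$ be closed and convex, let $c\in C$ not be a contact point, and let $Y$ be a closed subspace of $Z$. Then the linear span $H$ of $(C-c)\cap Y$ is closed and has finite codimension in $Y$, and $(C-c)\cap Y$ has nonempty interior in $H$.*

The first case of the proof is close to an argument of Borwein, Lucet and Mordukhovich [2]. The second is a one-sided form of the construction of closed subspaces disjoint from an operator range (cf. Drewnowski [6]).

*Proof.* Let $K$ be the intersection of $(C-c)\cap Y$ with the closed unit ball. It contains $0$ and spans $H$.

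*Case 1: there are a finite dimensional subspace $F\subset Y$ and $\delta>0$ such that $\sup_Kb\ge\delta\|b\|$ for every $b\in Y^*$ vanishing on $F$.*

The set $K+F$ is closed and convex. By separation it contains the ball of radius $\delta$ in $Y$. Hence $H+F=Y$. Moreover, every $h\in H$ with $\|h\|\le\delta$ has the form $h=k+\varphi$, where $k\in K$, $\varphi\in F\cap H$ and $\|\varphi\|\le1+\delta$.

Choose finitely many points of $K$ whose span contains $F\cap H$. Let $k_0$ be a relative interior point of the convex hull of these points and $0$. For some $\varepsilon>0$ we have $k_0+\varepsilon\varphi\in K$ for all $\varphi$ as above. Then
$$\frac{k_0+\varepsilon h}{1+\varepsilon}=\frac{(k_0+\varepsilon\varphi)+\varepsilon k}{1+\varepsilon}\in K .$$
So $K$ contains a ball of $H$. Being closed, it contains a ball of $\overline H$, and hence $H=\overline H$.

*Case 2: there are no such $F$ and $\delta$.* We show that $c$ is then a contact point.

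We construct a biorthogonal system $(x_i,b_i)$ in $Y\times Y^*$. Suppose that the terms with index less than $i$ are chosen. Put
$$Q_iy=y-\sum_{j<i}b_j(y)x_j,\qquad \varepsilon_i=2^{-i}(1+2\|Q_i\|)^{-1}.$$
Choose $b_i$ of norm one, vanishing at $x_1,\dots,x_{i-1}$, with $\sup_Kb_i\le\varepsilon_i/i$. Choose $y$ with $\|y\|\le2$ and $b_i(y)=1$, and let $x_i=Q_iy$. Biorthogonality is preserved, and $\varepsilon_i\|x_i\|\le2^{-i}$.

Partition the positive integers into infinite sets $N_k^+,N_k^-$, $k=1,2,\dots$. Let $W_1$ be the closed span of the vectors
$$w_k=\sum_{i\in N_k^+}\varepsilon_ix_i-\sum_{i\in N_k^-}\varepsilon_ix_i .$$
For fixed $k$, all the functionals $\pm b_i/\varepsilon_i$, $i\in N_k^\pm$, take the value $1$ at $w_k$ and $0$ at the other $w_l$. They therefore have a common restriction $\xi_k$ to $W_1$.

If $w\in W_1\cap K$, then $\pm\xi_k(w)\le1/i$ for all $i\in N_k^\pm$, so $\xi_k(w)=0$. Thus $W_1\cap K$ lies in $W_0=\bigcap_k\ker\xi_k$, a closed subspace of infinite codimension in $W_1$.

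Since $W_1$ is separable, the Murray–Mackey theorem [14] gives a closed subspace $W\subset W_1$ with $W\cap W_0=\{0\}$ and $W+W_0$ dense in $W_1$. This $W$ is infinite dimensional, and $W\cap K=\{0\}$. By convexity $(c+W)\cap C=\{c\}$, contrary to the hypothesis. ∎

**5. Proofs of Theorems 1 and 2.** We use the finite dimensional theorem in the following form (see [7]).

(L) *If $\gamma$ is an integrand with values in a finite dimensional space and $\nu$ is a relaxed control, there is a control $u$ with $\langle\gamma,u\rangle=\langle\gamma,\nu\rangle$.*

LEMMA 2. *Let $C$ be closed and convex, and suppose that $c=\langle\gamma,\nu\rangle$ belongs to $C$ and is not a contact point. Then $\langle\gamma,u\rangle\in C$ for some control $u$.*

*Proof.* Let $\rho$ be the measure $d\nu_t\,dt$ on $[0,1]\times U$. A bar will denote the average with respect to $\nu_t$. Put $\sigma=\gamma-\bar\gamma$, so that $\int\sigma\,d\rho=0$. For bounded measurable real $h(t,u)$ with $\bar h=0$, let $Th=\int h\sigma\,d\rho$. Let $Y$ be the closure of the range of $T$.

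For every bounded measurable $h$ we have $\int h\sigma\,d\rho=T(h-\bar h)\in Y$. So the image of $\sigma$ in $Z/Y$ vanishes $\rho$-a.e. Let $\mathcal E$ be the $\rho$-null set where $\sigma\notin Y$, and redefine $\sigma$ to be $0$ there.

Take $H$ from Lemma 1, and let $O$ be the interior of $(C-c)\cap Y$ in $H$. By (R) there is an $h$ with $Th\in O$. Since $(C-c)\cap Y$ is convex and contains $0$, we have $\varepsilon Th\in O$ for $0<\varepsilon\le1$. We may therefore assume $|h|\le1$. Then $\nu'=(1+h)\nu$ is a relaxed control, and
$$\langle\sigma,\nu'\rangle=Th,\qquad\langle1_{\mathcal E},\nu'\rangle=0 .$$

Let $O$ contain the open ball of $H$ with center $Th$ and radius $\delta$. Choose a simple function $\sigma_0$ with $\langle\|\sigma-\sigma_0\|,\nu'\rangle<\delta/2$. Let $\pi:Y\to Y/H$ be the quotient map. Apply (L) to $\nu'$ and the finite dimensional integrand
$$\big(\sigma_0,\ \|\sigma-\sigma_0\|,\ \pi\sigma,\ 1_{\mathcal E}\big).$$
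For the resulting control $u$, the first two components give $\|\langle\sigma,u\rangle-Th\|<\delta$. The third gives $\langle\sigma,u\rangle\in H$. Hence $\langle\sigma,u\rangle\in O$. The fourth shows that $(t,u(t))\notin\mathcal E$ a.e., so $\langle\gamma,u\rangle=c+\langle\sigma,u\rangle\in C$. ∎

*Proof of Theorem 2.* Lemma 2 shows that (b) implies (a).

Conversely, let $(c+W)\cap C=\{c\}$, with $W$ a closed infinite dimensional subspace. Take a normalized basic sequence $(w_j)$ in $W$, and list the indicators $\psi_j$ of the rational subintervals of $[0,1]$. Put $U=\{-1,1\}$ and
$$\gamma(t,u)=c+u\sum_j2^{-j}\psi_j(t)w_j .$$
The relaxed control with equal weights gives $c$. An ordinary control gives a point of $c+W$ other than $c$, because the numbers $\int\psi_ju\,dt$ cannot all vanish. So (a) fails. ∎

*Proof of Theorem 1.* Clearly (a) implies (b).

(c) *implies* (a). We first note that under (c) no nonzero $\lambda\in\Lambda$ is a contact point. Suppose that $(\lambda+W)\cap\Lambda=\{\lambda\}$ for a closed subspace $W$. If $s\lambda+w\in\Lambda$ with $w\in W$, add a large multiple of $\lambda$ and rescale. This gives $\lambda+\varepsilon w\in\Lambda$ for some $\varepsilon>0$, so $w=0$. Thus $\mathbb R\lambda+W$ meets $\Lambda$ in a half-line, and $W$ is finite dimensional.

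Let $\Phi$ be the fundamental matrix of $x'=Ax$, with $\Phi(0)$ the identity. Put
$$P(t)=\int_t^1D(s)\Phi(s)\,ds,\qquad k=\Phi(1)\Phi(t)^{-1}f,\qquad\gamma=g+P(t)\Phi(t)^{-1}f .$$
If $x(0)=\xi$, variation of constants gives
$$x(1)=\Phi(1)\xi+\langle k,u\rangle,\qquad I[x,u]=P(0)\xi+\langle\gamma,u\rangle .$$

The relaxed controls form a compact space on which $\nu\mapsto\langle\kappa,\nu\rangle$ is continuous for every real integrand $\kappa$ continuous in $u$ [17, Chapter IV]. Hence the pairs $(\xi,\nu)$ with $\xi\in B_0$ and $\Phi(1)\xi+\langle k,\nu\rangle\in B_1$ form a compact set. On this set $J=P(0)\xi+\langle\gamma,\nu\rangle$ is weakly continuous.

The values of $J$ lie in a separable closed subspace $Z_0$. For each nonzero $\lambda\in\Lambda\cap Z_0$, separating $-\lambda$ from $\Lambda$ gives a functional of norm one which is nonnegative on $\Lambda$ and positive at $\lambda$. By Lindelöf's theorem, countably many such functionals $a_j$ suffice for all these $\lambda$. Then $a=\sum2^{-j}a_j$ is positive on $(\Lambda\cap Z_0)\setminus\{0\}$.

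Let $z_0=I[x_0,u_0]$. Since $\Lambda$ is weakly closed, some $(\xi,\nu)$ minimizes $aJ$ subject to $J\le z_0$. Let $z$ be its cost. By the choice of $a$, every admissible pair with
$$I[x,u]\le z_0,\qquad aI[x,u]=az\tag{3}$$
is Pareto optimal. If $z=z_0$, the given pair satisfies (3).

If $z\ne z_0$, then $z_0-z$ is not a contact point of $\Lambda$. Consider the integrand $\hat\gamma=(\gamma,a\gamma,k)$ and the set
$$\hat C=\big(z_0-P(0)\xi-\Lambda\big)\times\big\{(\langle a\gamma,\nu\rangle,\langle k,\nu\rangle)\big\}\subset Z\times E^{n+1}.$$
Every infinite dimensional subspace of $Z\times E^{n+1}$ has infinite dimensional intersection with $Z\times\{0\}$. So the point $\langle\hat\gamma,\nu\rangle\in\hat C$ is not a contact point. Lemma 2 gives a control $u$ with $\langle\hat\gamma,u\rangle\in\hat C$. With $x(0)=\xi$, the pair $(x,u)$ is admissible and satisfies (3).

(b) *implies* (c). We regard $[0,1]$ as a probability space and use this elementary fact.

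(S) *If the supports of two independent real random variables have at least $r$ and $r'$ points, the support of their sum has at least $r+r'-1$ points.*

Suppose that (c) fails. Then some subspace $\mathbb Re\oplus W$, with $W$ closed and infinite dimensional, meets $\Lambda$ in the half-line generated by $e$. Let $(w_j)$ be a normalized basic sequence in $W$.

Let $\eta_1,\eta_2,\dots$ be independent functions with values $\pm1$ and mean $1/2$. Put $d_k=\eta_k-1/2$, and let $N$ be the closed span of the $d_k$ in $L_2$. Take an orthonormal basis $(\psi_j)$ of $N^\perp$, and define
$$q=\Big(\sum_k2^{-k}d_k\Big)e+\sum_j2^{-j}\psi_jw_j .$$

If $I[u]\le I[\eta_1]$, the $W$-components of the two costs agree. Hence $u-\eta_1\in N$, that is, $u=1/2+\sum m_kd_k$. Since $u$ has values $\pm1$, (S) shows that exactly one $m_k$ is nonzero. The values of $u$ are then $(1+m_k)/2$ and $(1-3m_k)/2$. This forces $m_k=1$, so $u=\eta_k$. But
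$$I[\eta_k]-I[\eta_{k+1}]=\tfrac34\,2^{-k-1}e .$$
So no control with cost $\le I[\eta_1]$ is Pareto optimal. ∎

**6. Proof of Theorem 3.** A *boundary* of a Banach space is a subset of the dual unit ball on which every vector attains its norm. We use the following results of Fonf and Hájek ([8], [10]; see also [9]). For a separable Banach space, these three properties are equivalent:

- it is isomorphic to a polyhedral space;
- some equivalent norm has a countable boundary;
- some equivalent norm has a boundary covered by countably many norm compact sets.

Moreover, an infinite dimensional space with these properties contains a copy of $c_0$. The second property clearly passes to closed subspaces and to sums with finite dimensional spaces.

*Sufficiency.* Write $Z=\mathbb R\oplus X$, and give $X$ an equivalent norm with a countable boundary $(b_j)$. Put
$$|x|=\sup_j(1+1/j)|b_jx|,\qquad\Lambda=\{(r,x):r\ge|x|\}.$$
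This cone has the angle property. If $x\ne0$, then $|x|>\|x\|$, so $(1+1/m)\|x\|<|x|$ for some $m$. Consequently $|x+h|\le|x|$ for all small $h\in\bigcap_{j\le m}\ker b_j$. The points $(r,0)$ with $r>0$ are interior points.

Thus $\Lambda$ contains a neighborhood of each of its nonzero points in a closed affine subspace of finite codimension. An infinite dimensional subspace through such a point meets $\Lambda$ in an infinite dimensional set, and (c) follows.

*Necessity.* We may assume that $Z$ is infinite dimensional. As shown in §5, Lemma 1 applies at each nonzero point of $\Lambda$. With $Y=Z$, it shows that $\Lambda-\Lambda$ is closed and of finite codimension, and that $\Lambda$ has interior points in it. We may replace $Z$ by this subspace.

Let $e$ be an interior point of $\Lambda$. If $-e\le z\le e$, the angle property gives $\|z+e\|\le a(z+e)\le2ae$. So $\{z:-e\le z\le e\}$ is the unit ball of an equivalent norm $|\cdot|$, which we now use.

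Let $\mathcal B$ be the set of functionals $b$ which are nonnegative on $\Lambda$, satisfy $be=1$, and vanish at some nonzero point of $\Lambda$. They have norm one. If $|z|=1$ and $z\ne\pm e$, one of $e\pm z$ is a nonzero boundary point of $\Lambda$. A supporting functional there gives $b\in\mathcal B$ with $|bz|=1$. For $z=\pm e$, any $b\in\mathcal B$ will do. Hence $\mathcal B\cup(-\mathcal B)$ is a boundary.

For $b\in\mathcal B$, apply Lemma 1 with $Y=\ker b$. It shows that $\Lambda\cap\ker b$ has nonempty interior in its span $H_b$, which is closed and of finite codimension. Let $F_1\subset F_2\subset\cdots$ be finite dimensional subspaces with dense union. By (R), there are an integer $m$ and a point $y_b\in F_m$ such that
$$|y_b|\le m,\qquad by_b=0,\qquad y_b+h/m\in\Lambda\quad(h\in H_b,\ |h|\le1).$$
Fix such a choice for each $b$, and let $\mathcal B_m$ consist of those $b$ with the given $m$.

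Suppose that $b,b'\in\mathcal B_m$ and $|y_b-y_{b'}|\le\delta$. For $h$ as above,
$$0\le b'(y_b\pm h/m)\le\delta\pm b'h/m .$$
So $b'$ is within distance $m\delta$ of the finite dimensional space $H_b^\perp$. The points $y_b$, $b\in\mathcal B_m$, form a totally bounded set. Hence, for every $\delta>0$, the bounded set $\mathcal B_m$ lies within $m\delta$ of a single finite dimensional space. It is therefore relatively compact, and $Z$ is isomorphic to a polyhedral space.

For the last assertion, suppose that a cone $\Lambda\ne\{0\}$ with the angle property satisfies (c) in an infinite dimensional space. Both properties pass to a separable infinite dimensional closed subspace containing a nonzero point of $\Lambda$. That subspace must contain $c_0$. ∎

**7. Proof of Theorem 4.** We first express membership in $S$ by a partial order. We then represent its elements by controls, and choose criteria which reproduce the order. Finally we show that every other control belongs to $G(p)$.

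*Step 1. The order.* By the normal form for $\Sigma^1_2$ sets [12, Chapter 25], there is a tree $T_0$ of triples of finite integer sequences of equal length with the following property. Say that $\omega$ *refutes* $\beta$ for $\alpha$ if $(\alpha|m,\beta|m,\omega|m)\in T_0$ for all $m\ge1$. Then $\alpha\in S$ if and only if some $\beta$ has no refutation for $\alpha$. Here $\alpha,\beta,\omega$ range over $\mathbb N^{\mathbb N}$. In the effective case $T_0$ is decidable.

A *play* is a nonempty finite list
$$y=(\alpha,\beta_1,\omega_1,\beta_2,\omega_2,\dots),$$
stopping at any entry, in which each $\omega_i$ refutes $\beta_i$ for $\alpha$. A play $y'$ *prolongs* $y$ if $y$ is a proper initial part of $y'$. A play has no prolongation exactly when it ends with a $\beta_i$ that has no refutation. We then call it *terminal*.

If $\alpha\in S$, every play beginning with $\alpha$ is terminal or has a terminal prolongation: refute the last entry if necessary, and append an irrefutable $\beta$. If $\alpha\notin S$, no play beginning with $\alpha$ is terminal.

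Regard a play as a matrix with finitely many infinite rows, and let $y|m$ consist of its first $m$ columns. A *node of level* $m\ge1$ is a matrix of natural numbers with $m$ columns and finitely many rows $\alpha,\beta_1,\omega_1,\dots$ (at least one), such that $(\alpha,\beta_i,\omega_i)\in T_0$ whenever the row $\omega_i$ is present. Add a root $\emptyset$ of level $0$. The parent $s^-$ of a node $s$ is obtained by deleting its last column. The infinite branches of this tree are exactly the plays, and we give them the usual topology of branches.

*Step 2. The controls $\chi_y$.* Number the nodes by $i(s)=0,1,2,\dots$, with parents before children. This can be done effectively if $T_0$ is decidable. Put
$$\mu(s)=\tfrac12+2^{-i(s)-1}.$$
For $s\ne\emptyset$, let $\eta_s$ be independent functions on $[0,1]$ with values $\pm1$ and mean
$$\mathbb E\eta_s=\mu(s)/\mu(s^-)\in(0,1).$$
We construct them in the order of the numbering, each time cutting every interval of the current partition into two intervals in the required proportion. They are then rational step functions. The lengths of the intervals tend to $0$, because the root has infinitely many children $s$, and for these $1/2<\mathbb E\eta_s\le3/4$.

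Let $\chi_\emptyset=1$ and $\chi_s=\chi_{s^-}\eta_s$, so that $\mathbb E\chi_s=\mu(s)$. The probability that $\eta_s=-1$ is at most $\mu(s^-)-\mu(s)$. Summing along a play $y$, we see that $\chi_y=\lim_m\chi_{y|m}$ exists a.e. It differs from $\chi_{y|m}$ with probability at most $2^{-m-1}$. Thus $y\mapsto\chi_y$ is a continuous map into the controls, and $\mathbb E\chi_y=1/2$. We also have:

(P) *For distinct plays $y_1,\dots,y_l$, every pattern of signs of $\chi_{y_1},\dots,\chi_{y_l}$ has positive probability.*

Indeed, take $m$ so large that the nodes $y_j|m$ are distinct. When all other variables are fixed, changing the sign of $\eta_{y_j|m}$ changes the sign of $\chi_{y_j}$ alone.

*Step 3. Rigidity.* Let $M$ be the closed span in $L_2$ of the functions $\chi_s$, where $s$ runs over the nodes. It contains every $\chi_y$. Let $N=\{h\in M:\mathbb Eh=0\}$.

LEMMA 3. *A nonzero $h\in N$ with values in $\{-2,0,2\}$ equals $\chi_y-\chi_{y'}$ for two distinct plays $y,y'$.*

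*Proof.* For a node $s$, let $M_s$ be the closed span of the functions $\chi_s\chi_r$, where $r$ is $s$ or a descendant of $s$. Its members depend only on the variables attached to proper descendants of $s$. For a child $r$ of $s$ and $h_r\in M_r$, independence gives
$$\operatorname{Var}(\eta_rh_r)\ge\operatorname{Var}(\eta_r)\,\mathbb Eh_r^2 .$$
So the map $h_r\mapsto\eta_rh_r-\mathbb E(\eta_rh_r)$ has closed range. The ranges for different children are orthogonal. Hence each $h\in M_s$ has an expansion
$$h=\mathbb Eh+\sum_{r^-=s}\big(\eta_rh_r-\mathbb E(\eta_rh_r)\big),\qquad h_r\in M_r,$$
with independent terms. If $h_r\ne0$, the support of $\eta_rh_r$ is symmetric about $0$ and has at least two points.

In the next two assertions, $\tau$ and $\tau'$ denote nodes or plays.

(A) *If $h\in M_s$ has values $\pm1$, then $h\chi_s=\pm\chi_\tau$ for some $\tau$.*

This is clear if $h$ is constant. Otherwise (S) shows that exactly one $h_r$ is nonzero, and symmetry gives $h=\eta_rh_r$. Thus $h\chi_s=h_r\chi_r$, where $h_r$ again has values $\pm1$, and we repeat the argument. If it never stops, we follow a play $y$, and for all large $m$
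$$h\chi_s\chi_y=h_{y|m}\,\chi_{y|m}\,\chi_y .$$
The right side depends only on variables of level greater than $m$. By Kolmogorov's zero-one law the left side is constant. This proves (A).

(B) *If $h\in M_s$ has values in $\{-2,0,2\}$, then $h\chi_s=\pm\chi_\tau\pm\chi_{\tau'}$ for some $\tau,\tau'$ and some choice of signs.*

By (S), at most two of the $h_r$ are nonzero. If none is, take $\tau=\tau'=s$.

If two are nonzero, then $h=\kappa+\eta_rh_r+\eta_{r'}h_{r'}$ with $\kappa$ constant. By (S), the two variable terms have supports $\{\pm\theta\}$ and $\{\pm\theta'\}$, with $\theta,\theta'>0$. All the numbers $\kappa\pm\theta\pm\theta'$ lie in $\{-2,0,2\}$, so $\kappa=0$ and $\theta=\theta'=1$. Apply (A) to $h_r$ and $h_{r'}$.

If one is nonzero, then $h=\kappa+\eta_rh_r$. The support of $h$ has at least two points and is symmetric about $\kappa$, so $\kappa\in\{-1,0,1\}$. If $\kappa=\pm1$, then $h_r$ has values $\pm1$, and (A) applies. If $\kappa=0$, then $h\chi_s=h_r\chi_r$, where $h_r$ has values in $\{-2,0,2\}$, and we repeat the argument. If it never stops, the zero-one law gives $h\chi_s=\pm2\chi_y$ as before. This proves (B).

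Now apply (B) at the root to a nonzero $h\in N$. Every $\chi_\tau$ has positive mean. So the two signs are opposite, $\tau\ne\tau'$, and $\mathbb E\chi_\tau=\mathbb E\chi_{\tau'}$. The means belonging to nodes are all distinct and exceed $1/2$. Hence $\tau$ and $\tau'$ are both plays. ∎

*Step 4. The criteria.* For $s\ne\emptyset$ put
$$d_s=\chi_{s^-}(\eta_s-\mathbb E\eta_s)=\chi_s-(\mathbb E\eta_s)\chi_{s^-}.$$
The function $d_s$ is orthogonal to every function of the variables numbered before $s$. Thus the $d_s$ form an orthogonal basis of $N$. Let $\Pi$ be the orthogonal projection onto $N$.

If $\psi$ is the indicator of an interval in one of the partitions of Step 2, only finitely many of the numbers $\mathbb E(\psi d_s)$ are nonzero. So $\psi-\Pi\psi$ is a rational step function. The *criteria of the first kind* are all the functions $\pm(\psi-\Pi\psi)$. Since these $\psi$ span a dense subspace of $L_2$, the corresponding inequalities between $v$ and $u$ hold if and only if $u-v\in N$.

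By independence, $\mathbb E(d_s\chi_y)$ equals $\operatorname{Var}(\eta_s)/(2\mu(s))$ if the play $y$ passes through $s$, and equals $0$ otherwise. Let $e_s$ be the rational multiple of $d_s$ for which these values are $1$ and $0$.

For a node $s$ of level $m\ge1$ with $k$ rows, let $s^{(l)}$ be the node formed by its first $l$ rows. The *criteria of the second kind* are
$$f_s=e_{s^{(1)}}+\dots+e_{s^{(k)}} .$$
Thus $\mathbb E(f_s\chi_y)$ is $1$ if $y|m$ is one of the $s^{(l)}$, and is $0$ otherwise.

If $y'$ prolongs $y$, it follows that $\mathbb E(f_s\chi_{y'})\le\mathbb E(f_s\chi_y)$ for all $s$. Conversely, suppose these inequalities hold and $y\ne y'$. Taking $s=y'|m$ for every $m$ shows that $y'$ prolongs $y$.

Let $p$ list the criteria of both kinds. It is computable if $T_0$ is decidable. By Lemma 3, for distinct controls $u$ and $v$,
$$v\preceq u\iff v=u-\chi_y+\chi_{y'}\ \text{ for some play }y\text{ and some prolongation }y'\text{ of }y.\tag{4}$$
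In this case at least one criterion decreases strictly, since $y$ does not also prolong $y'$.

*Step 5. The set $G(p)$.* Call $(y,y')$ a *move* for the control $u$ if $y'$ prolongs $y$ and $u-\chi_y+\chi_{y'}$ has values $\pm1$. The latter condition means that
$$u=\chi_y\quad\text{a.e. on }\{\chi_y\ne\chi_{y'}\}.\tag{5}$$

First let $u=\chi_x$ for a play $x$. By (P) and (5), every move has $y=x$. By (4), the controls strictly below $\chi_x$ are exactly the $\chi_{y'}$ with $y'$ prolonging $x$. In particular $\chi_x$ is Pareto optimal if and only if $x$ is terminal. Step 1 now gives
$$\chi_x\in G(p)\iff\text{the first entry of }x\text{ belongs to }S.\tag{6}$$

Next let $u$ be a control which is not $\chi_x$ for any play $x$. We claim that the set $\{v:v\preceq u\}$ is compact. This is clear if $u$ has no move.

Any two moves $(y,y')$ and $(x,x')$ satisfy $y=x$ or $y'=x'$. Otherwise the sets $\{y,x'\}$ and $\{y',x\}$ are disjoint, and by (P) the event
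$$\chi_y=\chi_{x'}=1,\qquad\chi_{y'}=\chi_x=-1$$
has positive probability. On this event, (5) would give both $u=1$ and $u=-1$.

It follows that all moves have the same second entry, or all have the same first entry. Indeed, if two moves have different second entries, they share their first entry, and every other move must share it too.

If all moves have the same second entry, there are only finitely many, because a play is a finite list. The claim then follows from (4).

Suppose that all moves have first entry $y$. The set $\Delta=\{u\ne\chi_y\}$ has positive measure. Let $\mathcal Y$ be the set of plays $y'$ which equal or prolong $y$ and satisfy $\chi_{y'}=\chi_y$ a.e. on $\Delta$. This is a closed set of branches. By (4) and (5), the set $\{v:v\preceq u\}$ is its image under the continuous map $y'\mapsto u-\chi_y+\chi_{y'}$.

If $\mathcal Y$ were not compact, it would contain plays $y_1,y_2,\dots$ passing through distinct children of one node $s$. The functions $\chi_s\chi_{y_k}$ would be independent, with values $\pm1$ and common mean $1/(2\mu(s))\in(0,1)$. They would therefore all agree only on a null set. But they agree a.e. on $\Delta$. This contradiction proves the claim.

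With $c_j$ as in (2), the continuous functional $\sum_jc_j\int p_jv\,dt$ attains its minimum on $\{v:v\preceq u\}$. Any minimizer is Pareto optimal, so $u\in G(p)$.

Together with (6), this shows that the controls outside $G(p)$ are exactly the $\chi_x$ for which the first entry of $x$ is outside $S$. Let $u_\alpha=\chi_{(\alpha)}$, where $(\alpha)$ is the play with the single entry $\alpha$. Then (i) and (ii) follow. ∎

## REFERENCES

1. E. P. Avgerinos and N. S. Papageorgiou, *Pareto optimality for nonlinear infinite dimensional control systems*, Internat. J. Math. Math. Sci. **13** (1990), 233–242.

2. J. M. Borwein, Y. Lucet and B. Mordukhovich, *Compactly epi-Lipschitzian convex sets and functions in normed spaces*, J. Convex Anal. **7** (2000), 375–393.

3. L. Cesari and M. B. Suryanarayana, *Existence theorems for Pareto optimization in Banach spaces*, Bull. Amer. Math. Soc. **82** (1976), 306–308.

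4. L. Cesari and M. B. Suryanarayana, *Existence theorems for Pareto optimization; multivalued and Banach space valued functionals*, Trans. Amer. Math. Soc. **244** (1978), 37–65.

5. J. Diestel and J. J. Uhl, Jr., *Vector measures*, Math. Surveys, no. 15, Amer. Math. Soc., Providence, R.I., 1977.

6. L. Drewnowski, *Quasi-complements in F-spaces*, Studia Math. **77** (1984), 373–391.

7. E. A. Feinberg and A. B. Piunovskiy, *On the Dvoretzky–Wald–Wolfowitz theorem on nonrandomized statistical decisions*, Theory Probab. Appl. **50** (2006), 463–466.

8. V. P. Fonf, *Polyhedral Banach spaces*, Math. Notes **30** (1981), 809–813.

9. V. P. Fonf, J. Lindenstrauss and R. R. Phelps, *Infinite dimensional convexity*, Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, Amsterdam, 2001, pp. 599–670.

10. P. Hájek, *Smooth norms that depend locally on finitely many coordinates*, Proc. Amer. Math. Soc. **123** (1995), 3817–3821.

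11. J. E. Hanson, *Any function I can actually write down is measurable, right?*, arXiv:2501.02693 (2025).

12. T. Jech, *Set theory*, 3rd ed., Springer, Berlin, 2003.

13. M. A. Khan and N. Sagara, *The bang-bang, purification and convexity principles in infinite dimensions: additional characterizations of the saturation property*, Set-Valued Var. Anal. **22** (2014), 721–746.

14. G. W. Mackey, *Note on a theorem of Murray*, Bull. Amer. Math. Soc. **52** (1946), 322–325.

15. L. W. Neustadt, *The existence of optimal controls in the absence of convexity conditions*, J. Math. Anal. Appl. **7** (1963), 110–117.

16. C. Olech, *Existence theorems for optimal problems with vector-valued cost function*, Trans. Amer. Math. Soc. **136** (1969), 159–180.

17. J. Warga, *Optimal control of differential and functional equations*, Academic Press, New York, 1972.
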